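# Exact Number of Limit Cycles in the Symmetric Nonlinear Public Goods Game with Environmental Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback between collective behavior and the environment can make cooperation oscillate. Jiang et al. studied a public goods game whose environment switches between synergy and discounting, determined the local stability of its equilibria, and identified a parameter range with at least one limit cycle. Local stability, however, does not determine how many oscillations exist or which outcome a population reaches. Here we count the periodic orbits exactly when synergy and discounting have equal strength, for every group size $N\ge3$ and all values of the other parameters. There are at most two. In the known oscillatory range the cycle is unique, hyperbolic, and attracts every interior state except the equilibrium. The stable interior equilibrium is globally attracting throughout its stability range if and only if the feedback sensitivity does not exceed an explicit threshold. Above the threshold there is a further phase, in which stable coexistence and a stable oscillation are separated by an unstable cycle. For unequal strengths we do not obtain an upper bound, but we prove that at least two cycles occur just beyond the stability boundary when the sensitivity is large.

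## 1. Introduction

The public goods game (PGG) is a standard model of cooperation in groups. Its nonlinear version lets each additional contribution be worth more (synergy) or less (discounting) than the previous one [2], and the two regimes may be mixed at random [3]. When strategies also change the environment, persistent oscillations can arise [4, 5].

Jiang et al. [1] combined these ingredients by letting the probability of discounting respond to the frequency of cooperators. They found that the interior equilibrium is stable when the multiplication factor $r$ lies in an interval $(r^*,r^{**})$, and that at least one limit cycle exists for $N<r<r^*$. This leaves open whether the cycle is unique and whether cycles survive beyond $r^*$. Related results concern two-player games. Gong et al. [6] proved uniqueness of the cycle in a model with mutation under restrictions on the payoffs, and Gong and Cao [7] found two cycles near a generalized Hopf point.

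Counting cycles requires global methods. The classical ones, for Liénard and predator–prey systems, are due to Zhang [8], Rychkov [9], Coppel [10], and Kuang and Freedman [11]. Hofbauer and So [12] obtained multiple cycles from a subcritical Hopf bifurcation. Recent work compares half-orbits with fitted model profiles and follows the fit as the base of the half-orbit moves [13, 14].

The closest result is that of Cao, Chen and Tang [14, Theorems 1.10, 1.13 and Proposition 1.11]. For $\dot x=y-F(x)$, $\dot y=-g(x)$, they obtain at most two cycles from opposite curvature of the two branches of $F'/g$, together with conditions that allow continuation in a parameter. We use the same curvature condition and overall plan. Their theorems do not apply directly, because here $y$ enters through a bounded logistic function and the parameter changes $g$. We prove the required comparison results for this setting, and we verify the curvature condition for all group sizes.

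The main results, all for $N\ge3$, are as follows.

- For equal synergy and discounting, there are at most two periodic orbits, and exactly one when $N<r<r^*$.
- In the same setting, local stability of coexistence implies global stability for all $r\in(r^*,r^{**})$ exactly when the sensitivity $\theta$ is at most an explicit number $\theta_B\ge2$. The two-cycle phase is an interval in $\theta$ that ends in a single fold of cycles.
- For arbitrary strengths, an explicit sign condition, which holds for large $\theta$, gives at least two cycles for $r$ slightly above $r^*$.

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses them. The proofs are in Appendices A–D.

## 2. Model

Groups of size $N\ge3$ are drawn from an infinite well-mixed population with cooperator frequency $x$. A group plays a discounting PGG with probability $p$ and a synergistic PGG otherwise. The dynamics of [1] are

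$$
\begin{cases}
\dot x=x(1-x)\Big\{\dfrac rN\big[(1-p)(1+\delta_sx)^{N-1}+p(1-\delta_dx)^{N-1}\big]-1\Big\},\\[1mm]
\dot p=\epsilon\,p(1-p)\,[\theta x-(1-x)].
\end{cases}\tag{1}
$$

| Symbol | Meaning |
|---|---|
| $r>0$ | multiplication factor |
| $\delta_s,\delta_d\in(0,1)$ | strengths of synergy and discounting |
| $\theta>0$ | sensitivity of the feedback |
| $\epsilon>0$ | speed of the feedback |

Put $n=N-1$, $m=N-2$, $\rho=N/r$, and

$$
A=(1+\delta_sx)^n,\quad B=(1-\delta_dx)^n,\quad D=A-B,\quad W=A'B-AB',
$$

$$
F=\frac{A-\rho}{D},\qquad U=\frac{D'}{W}=\frac{\delta_s(1-\delta_dx)^{-m}+\delta_d(1+\delta_sx)^{-m}}{\delta_s+\delta_d}.
$$

Then $U(0)=1$, $U'(0)=0$ and $U''>0$. With $x_*=1/(1+\theta)$ and $p_*=F(x_*)$, the thresholds of [1] are

$$
r^*(\theta)=NU(x_*),\qquad r^{**}(\theta)=N/B(x_*),\qquad N<r^*<r^{**}.
$$

For $N<r<r^{**}$ the equilibria are the corners $M_1=(0,0)$, $M_2=(1,0)$, $M_3=(0,1)$, $M_4=(1,1)$, the boundary point $M_6=(x_6,1)$ with $B(x_6)=\rho$, and the interior point $M_7=(x_*,p_*)$. The Jacobian at $M_7$ has positive determinant, and its trace has the sign of $r^*-r$ [1].

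For $N<r<NU(1)$, define $x_H\in(0,1)$ by $U(x_H)=r/N$, and set $\theta_H=1/x_H-1$. The conditions $r>r^*(\theta)$, $x_*<x_H$ and $\theta>\theta_H$ are equivalent. Finally, let

$$
\chi(x)=1-\frac{x}{1-x}+x\Big(\frac{W'}{W}-\frac{D'}{D}+\frac{U''}{2U'}\Big).\tag{2}
$$

This function does not depend on $r$, $\theta$ or $\epsilon$.

## 3. Results

We first give the exact count for equal strengths, then its consequence for the phase diagram, and finally the results for unequal strengths. Global stability always refers to the open square $(0,1)^2$.

### 3.1. Number of cycles in the symmetric game

When $\delta_s=\delta_d=\delta$, formula (2) becomes

$$
\chi(x)=1-\frac{x}{1-x}-\frac{xD'(x)}{2D(x)}-\frac{(N-3)\delta^2x^2}{1-\delta^2x^2}.\tag{3}
$$

The polynomial $D$ has nonnegative coefficients, so $xD'/D$ is nondecreasing and at least $1$. Hence $\chi$ decreases strictly from $1/2$ to $-\infty$ and has a single zero $x_B\le1/3$. Set

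$$
\theta_B=1/x_B-1\ge2,\qquad r_B=NU(x_B).
$$

**Theorem 1.** *Let $N\ge3$, $\delta_s=\delta_d\in(0,1)$ and $r,\theta,\epsilon>0$. System (1) has at most two periodic orbits, counted with multiplicity, and none unless $N<r<r^{**}(\theta)$. In that range the following hold.*

*(a) If $r<r^*(\theta)$, or if $r=r^*(\theta)<r_B$, there is exactly one periodic orbit. It is hyperbolic and attracts every point of $(0,1)^2\setminus\{M_7\}$.*

*(b) If $r\ge\max\{r^*(\theta),r_B\}$, then $M_7$ is globally asymptotically stable.*

*(c) For each $r\in(N,r_B)$ and $\epsilon>0$ there is $\theta_F>\theta_H$, with $r<r^{**}(\theta_F)$, such that:*

- *for $\theta_H<\theta<\theta_F$ there are exactly two periodic orbits, both hyperbolic; points inside the inner one converge to $M_7$, and interior points outside it converge to the outer one;*
- *for $\theta=\theta_F$ there is exactly one periodic orbit, of multiplicity two;*
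- *for $\theta>\theta_F$, $M_7$ is globally asymptotically stable.*

### 3.2. When stable coexistence is the only outcome

**Corollary 2.** *Let $N\ge3$ and $\delta_s=\delta_d\in(0,1)$, and fix $\theta,\epsilon>0$. Then $M_7$ is globally asymptotically stable for every $r\in(r^*,r^{**})$ if and only if $\theta\le\theta_B$.*

The $r$–$\delta$ phase diagram in [1] uses $N=5$ and $\theta=2$. Since $\theta_B\ge2$, its oscillatory and interior-coexistence regions describe the global dynamics correctly.

The value $\theta=5$, also used in [1], behaves differently. For $N=5$, formula (3) gives $\chi(1/6)>0.2$ for every $\delta$. Part of the region where $M_7$ is the only stable equilibrium then also contains a stable oscillation.

### 3.3. Asymmetric nonlinearities

**Theorem 3.** *Let $N\ge3$, $\delta_s,\delta_d\in(0,1)$ and $\theta,\epsilon>0$.*

*(a) If $N<r<r^{**}$, every interior orbit converges to $M_7$ or to a periodic orbit. If $N<r<r^*$, a limit cycle exists.*

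*(b) If $\chi(x_*)>0$, which holds for all sufficiently large $\theta$, then for every $r>r^*$ close enough to $r^*$ the stable equilibrium $M_7$ is surrounded by at least two limit cycles.*

The existence statement in (a) is due to [1]. We include a proof because instability of the boundary saddles does not by itself prevent orbits from accumulating on them.

## 4. Conclusion and Discussion

In the symmetric game with $N<r<r^{**}$, the structurally stable outcomes are steady coexistence, a single oscillation, and bistability between the two. Linearization does not detect the third outcome, which implies hysteresis. Fix $r\in(N,r_B)$ and vary $\theta$ quasi-statically. An established oscillation persists until $\theta$ rises past $\theta_F$, whereas steady coexistence persists until $\theta$ falls to $\theta_H$. Making the equilibrium stable therefore need not end an oscillation. Whether this phase exists does not depend on the feedback speed.

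Two questions remain. We have no closed formula for $\theta_F$, and we have not proved an upper bound on the number of cycles when $\delta_s\ne\delta_d$.

## Appendix A. Boundary and local behavior

Here $\delta_s$ and $\delta_d$ are arbitrary. Put $y=\ln\frac p{1-p}$ and $\nu(p)=p(1-p)=dp/dy$. Dividing the vector field by $x(1-x)D/\rho$ gives

$$
\dot x=F(x)-p(y),\qquad \dot y=g(x):=\frac{\epsilon\rho\,[(1+\theta)x-1]}{x(1-x)D(x)}.\tag{4}
$$

The divergence is $F'=W(\rho U-1)/D^2$. A periodic orbit must surround an interior equilibrium and, by Bendixson's criterion, must cross the line $x=x_H$. So it requires $N<r<\min\{r^{**},NU(1)\}$. Its leftmost point has $F(x)=p<1$, so it lies in $x>x_6$.

**Lemma 4.** *Let $N<r<r^{**}$. Let $\Omega$ be the $\omega$-limit set of an interior orbit, or a Hausdorff limit of periodic orbits whose parameters converge to the given ones. Then $\Omega$ is $M_7$ or a periodic orbit.*

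*Proof.* By the Jacobians in [1], $M_3$ is a hyperbolic source, and $M_1,M_2,M_4,M_6$ are hyperbolic saddles whose stable manifolds lie in the boundary. The boundary orbits are

$$
M_3\to M_1\to M_2\to M_4\to M_6,\qquad M_3\to M_6 .
$$

If the compact invariant set $\Omega$ meets the boundary, it contains a boundary equilibrium. If it contains a saddle, it contains a stable separatrix of that saddle, because the approximating orbits must enter a fixed neighborhood of it. Following the arrows backwards gives $M_3\in\Omega$. This is impossible, since no orbit enters a suitable small neighborhood of the source, uniformly for nearby parameters.

Thus $\Omega$ is interior. By the Poincaré–Bendixson theorem, which also holds for limits of periodic orbits [15, Chapter 2], $\Omega$ is an equilibrium, a periodic orbit, or a union of equilibria and connecting orbits. The last case is excluded because $M_7$ has positive determinant and hence no homoclinic orbit. ∎

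An interior orbit starting near $M_3$ lies outside all periodic orbits. So if periodic orbits exist, there is an outermost one, and it attracts every interior point outside it. By analyticity it is isolated.

When $x_H$ exists, define

$$
h=x(1-x)DF',\qquad \lambda=\frac{F'}{g}=\frac{h}{\epsilon\rho(1+\theta)(x-x_*)},\qquad \lambda^0=\frac{h}{x-x_H}.
$$

The function $\lambda^0$ is smooth and positive on $(0,1)$, and $x_H(\ln\lambda^0)'(x_H)=\chi(x_H)$. On either side of $x=x_*$, the function $z=\int_{x_*}^xg$ is a positive coordinate, and

$$
\frac{dz}{dy}=F-p,\qquad \frac{dF}{dz}=\lambda .\tag{5}
$$

*Proof of Theorem 3.* Part (a) follows from Lemma 4, since $M_7$ is a source for $r<r^*$.

For (b), note that $\chi(0^+)=1/2$. Let $r=r^*$ and $\chi(x_*)>0$. Then $\lambda$ is increasing near $x_*$, so at equal small $z$ the value of $F$ is larger on the right than on the left. By (5), a right half-orbit reaches higher than the left half-orbit with the same lower end. Orbits turn counterclockwise, so $M_7$ is a repelling weak focus.

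A small closed curve around $M_7$ that the flow crosses outward persists for $r$ slightly above $r^*$, where $M_7$ is a sink. There is then an innermost cycle inside this curve and an outermost cycle outside it. ∎

## Appendix B. Shape of the two branches

From now on $\delta_s=\delta_d=\delta$ and $N<r<\min\{r^{**},NU(1)\}$. Since $(A+B)/2\ge1>\rho$, we have $1/2<F<1$ on $(x_6,1]$. The function $F$ has its minimum $w_H$ at $x_H$.

On $x<x_H$ and on $x>x_H$, regard $\lambda$ as a function of $w=F(x)$, written $\lambda_L$ and $\lambda_R$ respectively. Put $\mu_L=1/\lambda_L$ and $\mu_R=1/\lambda_R$, the branches of $g/F'$. Brackets $f[a,b]$ denote divided differences.

**Lemma 5.**

1. *If $c\ge F(\min\{x_*,x_H\})$, then $(w-c)\lambda_L(w)$ is positive and increasing for $w>c$.*
2. *If $x_*\le x_H$ and $x_H\ge x_B$, then $\mu_R>\mu_L$ on $(w_H,F(1))$.*
3. *If $x_*\ge x_H$, then $\mu_R-\mu_L$ has positive derivative at each of its zeros.*
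4. *If $x_*<x_H<x_B$, then $\lambda_L'<0<\lambda_L''$ for $w>p_*$, and $\lambda_R''<0$.*

*Proof.* On $(0,x_H)$, both $-F'=(W/D^2)(1-\rho U)$ and $-h=(1-x)(xW/D)(1-\rho U)$ are positive and decreasing. In particular $F$ is convex there. If $x_*\le x_H$, then $(w-p_*)\lambda_L$ is a positive multiple of $|F[x,x_*]|\,|h|$, which increases with $w$. If $x_*>x_H$, multiply $(w-w_H)\lambda_L^0$ by $(x_H-x)/(x_*-x)$, which also increases with $w$. Raising $c$ introduces another increasing factor. This proves part 1.

For the rest we use the variable $t=\delta x$, which changes $\lambda$ and $\lambda^0$ only by positive constants. Put $\tau=\delta x_H$, $\tau_B=\delta x_B$, $t_*=\delta x_*$, $q=1-t^2$, and

$$
C_j=\tfrac12[(1+t)^j+(1-t)^j],\qquad V=\rho C_m-q^m,
$$

$$
\mathcal Sf=qf''+2mtf'-nmf,\qquad \mathcal Tf=(\mathcal Sf)'=qf'''+2(m-1)tf''-m(m-1)f'.
$$

In this variable $W=2nq^m$, $U'=mD/(2q^n)$ and $\mathcal SD=0$. Up to positive constants, $\lambda^0=f_1/D$ and $h/t=f_0/D$, where

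$$
f_1=\frac{t(\delta-t)V}{t-\tau},\qquad f_0=(\delta-t)V.
$$

Appendix D proves that

$$
\mathcal Tf_1<0\quad\text{and}\quad\mathcal Tf_0<0\quad\text{on }(0,\delta)\text{ whenever }\tau\le\tau_B.\tag{6}
$$

*Curvature for $\tau\le\tau_B$.* For $\phi=f/D$, put $\mathcal N=D^2\phi'/W$. Differentiation gives

$$
\frac{d\mathcal N}{dU}=\frac{\mathcal Sf}{nm},\qquad \frac{d\phi}{dF}=\frac{\mathcal N}{\rho\,(U-U(\tau))}.
$$

For $f=f_0$ and $f=f_1$, the function $\mathcal N$ is strictly concave in $U$ by (6). Also $\mathcal N(\tau)\ge0$, because $f_0(\tau)=0<f_0'(\tau)$ and $\chi(x_H)\ge0$. Hence $d\phi/dF$ has negative $t$-derivative on each side of $\tau$. For $f_1$ we also have $\mathcal N(0)=0$. Therefore

$$
(\lambda_L^0)'<0<(\lambda^0_L)'',\qquad (\lambda^0_R)''<0,\tag{7}
$$

and the right branch of $h/t$ also has negative second derivative in $w$.

*Part 4.* For $t<t_*$, $\lambda$ is a positive multiple of $\lambda^0\cdot(\tau-t)/(t_*-t)$. The last factor is positive, increasing and convex in $t$, and $t$ is decreasing and convex in $w$. Both factors are thus positive, decreasing and convex in $w$, which gives the claim for $\lambda_L$.

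For $t>\tau$, put $\zeta=1/(t-t_*)$. Then $\lambda_R''$ has the sign of

$$
h''+(2\zeta+F''/F')(h\zeta-h').
$$

This expression is convex in $\zeta$ because $h>0$. We have shown that it is negative at $\zeta=1/t$ and at $\zeta=1/(t-\tau)$, so it is negative between them.

*The case $\tau\ge\tau_B$.* We first check that $(U')^{-1/2}$ is convex. Put $j=U''/U'$ and $\eta=qD'/D\ge n(1-t)$. Using $\mathcal SD=0$,

$$
q^2\big(j'-\tfrac12j^2\big)=nmq+2n(1+t^2)-2n^2t^2-\tfrac32\eta^2-2(2n-1)t\eta\le n\big(1-\tfrac n2\big)(1+t)^2\le0,
$$

which is the required convexity. Bounding $(U')^{-1/2}$ by its chord and integrating gives $U[t,\tau]^2\ge U'(t)U'(\tau)$, that is, $\partial_t\partial_\tau\ln U[t,\tau]\le0$. Since $\lambda^0$ is proportional to $t(\delta-t)(W/D)\,U[t,\tau]$, its logarithmic $t$-derivative is nonincreasing in $\tau$.

Let $\lambda_B$ and $F_B$ denote $\lambda^0$ and $F$ for $\tau=\tau_B$. There $\mathcal N(\tau_B)=0$, so $d\lambda_B/dF_B$ decreases strictly from $0$ on all of $(0,\delta)$. Let $-\kappa<0$ be its value at $\tau_B$. Then

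$$
\lambda_B'\le-\kappa F_B'\le-\kappa F',
$$

where the first inequality is strict for $t\neq\tau_B$. If $t_L<\tau<t_R$ have the same value of $F$, it follows that $\lambda_B(t_R)<\lambda_B(t_L)$. Dividing $\partial_t\ln\lambda^0\le-\kappa F'/\lambda_B$ by $F'$ gives

$$
(\ln\lambda^0_R)'\le-\frac{\kappa}{\lambda_B(t_R)}<-\frac{\kappa}{\lambda_B(t_L)}\le(\ln\lambda_L^0)'.\tag{8}
$$

The two branches agree at $w_H$, so $\lambda_R^0<\lambda_L^0$. Lowering $x_*$ from $x_H$ increases $(x-x_*)/h$ on the right and decreases it on the left. This proves part 2.

*Part 3.* For every $\tau$ we have

$$
\lambda^0_R\le\lambda^0_L\ \Longrightarrow\ (\ln\lambda^0_R)'<(\ln\lambda^0_L)'.\tag{9}
$$

For $\tau\ge\tau_B$ this is (8). For $\tau<\tau_B$, the difference $\lambda^0_R-\lambda^0_L$ is strictly concave by (7) and vanishes at $w_H$. Wherever it is nonpositive we get $(\lambda_R^0)'<(\lambda^0_L)'<0$, and (9) follows.

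Now $1/\lambda$ is a positive multiple of $M/\lambda^0$, with $M=(x-x_*)/(x-x_H)$. If $x_*\ge x_H$, then $M_R\le1$ is nondecreasing in $w$ and $M_L\ge1$ is nonincreasing. At a zero of $\mu_R-\mu_L$ we thus have $M_R>0$ and $\lambda_R^0\le\lambda_L^0$. By (9), $(\ln\mu_R)'>(\ln\mu_L)'$ there. ∎

## Appendix C. Counting the periodic orbits

### C.1. Arcs

We work in $x>x_6$. Every critical point of a solution $z(y)$ of (5) is a nondegenerate maximum. The *arc* with top $s$ and base $z\in[0,s)$ is the part above level $z$ of the solution with maximum $s$. It is a left or right arc according to its side of $x=x_*$.

Since $0<F<1$, the solution reaches every lower level at finite values $y_-<y_+$. For base $0$ we require that neither end be $M_7$. Let $w$ be the value of $F$ at the base, and put

$$
p_\pm=p(y_\pm),\quad \nu_\pm=\nu(p_\pm),\quad u=w-p_->0,\quad v=p_+-w>0,\quad K=\frac1u+\frac1v,
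$$

$$
Y=y_+-y_-,\qquad J=\int\lambda\,dy,\qquad P=\frac1Y\int F\,dy=\frac1Y\int p\,dy,\qquad \Lambda=\frac JY .
$$

The integrals run from $y_-$ to $y_+$. The divergence integral is $J$ along a right arc and $-J$ along a left arc.

Write $\partial$ for the derivative in $s$, and set $a=\partial y_+$ and $b=-\partial y_-$. The variational equation of (5) shows that $\partial z(y)>0$, and hence

$$
a,b>0,\qquad \partial K<0,\qquad e^J=\frac{av}{bu}.\tag{10}
$$

Consequently

$$
Q:=\partial J=\frac{\partial a}a-\frac{\partial b}b+\frac{\nu_+a}{v}-\frac{\nu_-b}{u}.\tag{11}
$$

Moving the base gives

$$
Y_z=-K,\qquad (YP)_z=-wK,\qquad J_z=-\lambda K.\tag{12}
$$

By transversality, $Y$, $P$, $J$ and their $s$-derivatives are continuous down to $z=0$.

### C.2. Nonexistence and uniqueness

The next two lemmas adapt Coppel's comparison argument [10]. A Möbius change of variable compensates for the logistic factor.

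**Lemma 6.** *Left arcs with base value $c\ge F(\min\{x_*,x_H\})$ and lying in $x\le x_H$ satisfy $Q\ge0$.*

*Proof.* Along the arc, $dp/dw=\mu_L(w)\nu(p)/(w-p)$, and $J=\int K\,dw$. Since $c>1/2$, we have $\kappa:=\nu'(c)/(3\nu(c))<0$, and $1+\kappa(\xi-c)>0$ on $[0,1]$. Apply the map $\xi\mapsto\tilde\xi=(\xi-c)/(1+\kappa(\xi-c))$ to both $w$ and $p$. Then

$$
\frac{d\tilde p}{d\tilde w}=\frac{\tilde\mu(\tilde w)\,\tilde\nu(\tilde p)}{\tilde w-\tilde p},\qquad \tilde\mu=\mu_L\cdot(1+\kappa(w-c)),\qquad \tilde\nu=\frac{\nu(p)}{(1+\kappa(p-c))^3}.
$$

The forms $d\tilde w/(\tilde w-\tilde p)$ and $dw/(w-p)$ differ by the differential of a function of $w$, so $J$ is unchanged.

By Lemma 5(1), $\tilde\mu/\tilde w$ is decreasing. The function $\tilde\nu$ is a cubic in $\tilde p$ with real roots. It is positive between two consecutive roots, and the choice of $\kappa$ puts its maximum there at $0$.

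Rescale both variables by the top value $\alpha$ of $\tilde w$. All arcs then turn at $(1,1)$, and the numerator of the equation becomes $\tilde\mu(\alpha\tilde w)\tilde\nu(\alpha\tilde p)/\alpha$, which decreases with $\alpha$. Comparing the arcs as graphs over $\tilde p$ shows that a larger $\alpha$ gives a thinner rescaled arc. Since $J$ is invariant under rescaling, it is nondecreasing in $\alpha$. ∎

**Lemma 7.** *If $\mu_R>\mu_L$ on $(w_H,F(1))$, there is no periodic orbit. If $x_*\ge x_H$, every periodic orbit is hyperbolic and attracting.*

*Proof.* Cut a periodic orbit along $x=x_H$ and draw its halves $\Gamma_L,\Gamma_R$ in the $(w,y)$-plane. They have the same ends on $w=w_H$, solve $dy/dw=\mu_{L,R}/(w-p)$, and turn at values $w_L,w_R$. Since $\oint F\,dy=\oint g\,dx=0$, they enclose equal areas with that line. So neither can enclose the other.

If $\mu_R>\mu_L$, comparison from $w_H$ puts $\Gamma_R$ inside $\Gamma_L$. This proves the first claim.

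Let $x_*\ge x_H$. As $w\to F(1)$ we have $\mu_R\to+\infty$. By Lemma 5(3) and the first claim, $\mu_R-\mu_L$ is negative before some value $c$ and positive after it. Forward comparison puts $\Gamma_R$ strictly outside $\Gamma_L$ for $w_H<w\le c$, as long as both exist. If $w_R\ge w_L$, backward comparison from $w_L$ would do the same for $w\ge c$, contradicting the equality of areas. Hence $c<w_R<w_L$.

On $[w_H,c]$, the integral $\int K\,dw$ is strictly smaller for $\Gamma_R$ than for $\Gamma_L$. On $w\ge c$, the curve $\Gamma_R$ encloses the left arc that turns at $w_R$. Its integral is therefore at most that of this arc, which by Lemma 6 is at most that of $\Gamma_L$. So the divergence integral around the orbit is negative. ∎

### C.3. Nonhyperbolic cycles

Throughout this subsection $x_*<x_H<x_B$. We use the following form of Zhang's comparison [8].

**Lemma 8.** *Let $\phi$ be a function of the level, smooth at positive levels and integrable. Suppose that for some $z_1\in(z,s)$ it is nonpositive on $(z,z_1)$, zero at $z_1$, and strictly increasing on $[z_1,s]$. Then $\partial\int\phi\,dy>0$.*

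*Proof.* The part below $z_1$ contributes $\int_z^{z_1}\phi\,\partial K\ge0$. The part above contributes $\int\phi'(z(y))\,\partial z(y)\,dy>0$, with no boundary terms. ∎

Consider arcs with base $0$ and $P>p_*$. This includes all left arcs with base $0$. When the base is raised, $P>\max\{w,p_*\}$ continues to hold. Indeed, on the right one first removes points where $F\le p_*$, and beyond them $F$ is increasing.

Lemma 8 with $\phi=F-P$ gives $\partial P>0$ at every base, that is, $a(p_+-P)>b(P-p_-)$. Hence $av>bu$ and $\Lambda>0$. We may therefore regard $\Lambda$ as a function of $P$. For base $0$, call these functions $\Lambda_L$ and $\Lambda_R$.

**Lemma 9.** *We have $\Lambda_L'<0<\Lambda_L''$. Moreover, $\Lambda_R''<0$ wherever $\Lambda_R'\le0$ and $Q\ge0$.*

*Proof.* Lemma 8 with $\phi=\Lambda-\lambda$ gives $\Lambda_L'<0$.

Fix $s$ and let the base $z$ vary. Let $T$ and $\ell$ be the affine functions, depending on $z$, for which

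$$
J-\int T(p)\,dy\qquad\text{and}\qquad K-\int\ell(p)\,dy
$$

vanish at this $s$ together with their first $s$-derivatives. They are the tangent lines to $\Lambda$ and to $K/Y$ as functions of $P$. In particular $\ell(P)>0>\ell'$.

Let $\Delta$ and $\Xi$ be the respective second $s$-derivatives, with $T$ and $\ell$ held fixed. Then $\Delta=Y\Lambda''(\partial P)^2$. Let $\sigma$ be the value of $\lambda-T(F)$ at the base. Differentiating the defining conditions and using (12) gives

$$
T_z=-\sigma\ell,\qquad \Delta_z=-\sigma\,\Xi.\tag{13}
$$

By the Morse lemma at the top of the arc, $P$ and $\Lambda$ extend smoothly to $z=s$, where $\partial P=\frac23\lambda>0$. Since $Y\to0$, we get $\Delta\to0$ as $z\to s$. It therefore suffices to show that $\Xi>0$ for $0<z<s$, with $\sigma>0$ on the left and $\sigma<0$ on the right.

*Sign of $\sigma$.* Both $\int(\lambda-T(F))\,dy$ and its $s$-derivative vanish. On the left, $\lambda_L-T$ is strictly convex. If it were nonpositive at the base, Lemma 8 would make that derivative positive. So $\sigma>0$.

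On the right, strict concavity gives $\sigma<0$ in the same way when the base lies in $x>x_H$. For bases in $(x_*,x_H]$ we have $\lambda\le0$ and $w<P$. If $T'\le0$ there, then $T(w)\ge T(P)>0$, so $\sigma<0$. Also $\sigma<0$ for small $z$, because $\lambda\to-\infty$. By (13), $T'$ decreases while $\sigma<0$. Since $T'\le0$ at $z=0$, both signs persist.

*A lower bound for $Q$.* Put $d=\max\{p_*-w,0\}$, so that $d<v$. We claim that at every base

$$
Q\ge-d\Big[\frac{\nu_-b}{u(u+d)}+\frac{\nu_+a}{v(v-d)}\Big].\tag{14}
$$

On the left this is Lemma 6. On the right, while $w\le p_*$, we follow the idea of Rychkov's lemma [9] and set

$$
\hat J=J+\ln\frac{u\,(p_+-p_*)}{v\,(p_*-p_-)},\qquad\text{so that}\qquad
\hat J_z=-d\Big[\frac{\nu_-}{u^2(u+d)}+\frac{\nu_+}{v^2(v-d)}\Big].
$$

Since $\nu$ is concave and $\nu(w)>0$, the ratios $\nu_-/u$ and $\nu_+/v$ decrease with $s$. Thus $\partial\hat J$ is nondecreasing in $z$, and it equals $Q\ge0$ at $z=0$. The inequality $\partial\hat J\ge0$ is exactly (14). When $w$ returns to $p_*$ it gives $Q\ge0$, and afterwards $Q_z=-\lambda\,\partial K>0$.

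*Sign of $\Xi$.* The tangency condition for $\ell$ reads

$$
Z:=b\Big(\frac{\nu_-}{u^2}+\ell(p_-)\Big)=-a\Big(\frac{\nu_+}{v^2}+\ell(p_+)\Big),
$$

and $Z>0$ because $p_-<P$. Differentiating once more and using (11),

$$
\Xi=\frac{a^2\nu_+}{v}\Big[\frac{3\nu_+}{v^2}-\frac{\nu'(p_+)}v+\ell(w)\Big]+\frac{b^2\nu_-}{u}\Big[\frac{3\nu_-}{u^2}+\frac{\nu'(p_-)}u+\ell(w)\Big]+ZQ.
$$

Concavity gives $v\nu'(p_+)<\nu_+$ and $-u\nu'(p_-)<\nu_-$. Insert (14), using the first expression for $Z$ in its first term and the second expression in its second term. Since $\ell$ is affine, this yields

$$
\Xi\ge\frac{a^2\nu_+}{v}\Big[\frac{2\nu_+}{v^2}+\frac{v\,\ell(w+d)}{v-d}\Big]+\frac{b^2\nu_-}{u}\Big[\frac{\nu_-}{u^2}+\frac{u\,\ell(w+d)}{u+d}\Big].
$$

The right side is positive because $w+d<P$. ∎

**Lemma 10.** *At a nonhyperbolic periodic orbit, the return map has negative second derivative in an outward coordinate.*

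*Proof.* Cut the orbit along $x=x_*$. Its two arcs have the same $Y$, the same $P=P_0>p_*$ and the same $J$. By (10), along either family of arcs,

$$
\frac{dP}{dY}=\frac{e^{Y\Lambda}u\,(p_+-P)-v\,(P-p_-)}{Y\,(e^{Y\Lambda}u+v)}>0.\tag{15}
$$

The ends are smooth functions of $(P,Y)$. So the right side is one smooth function of $(P,Y,\Lambda)$ for both families, and it is strictly increasing in $\Lambda$.

In the outward coordinate $\int(p-p_*)\,dy$, the return map has derivative $e^{J_R-J_L}$. Its second derivative at the orbit thus has the sign of $\Lambda_R'(P_0)-\Lambda_L'(P_0)$. Suppose that this difference is nonnegative. Then $dJ_R/dP\ge dJ_L/dP\ge0$ at $P_0$, by Lemma 6.

*Both families exist for $p_*<P\le P_0$.* A smaller left arc cannot end at $M_7$. Otherwise $u\le w-p_*$ along it, so $J\to\infty$ as its base tends to $0$, contrary to Lemma 6. As $s\to0$, we have $P\to p_*$ and $Y_L\to0$.

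A right arc whose top value is at least $p_*$ has $p_-<w_H<p_*<p_+$, so it does not end at $M_7$. It has $P<p_*$ when the top value equals $p_*$. Hence $P$ decreases to $p_*$ along the right family, and $Y_R$ has a positive limit.

*We have $Q_R\ge0$ on $(p_*,P_0]$.* At a zero of $Q_R$ we have $\Lambda_R'<0$, because $\Lambda_R>0$ and $\partial Y>0$. So $T(p_*)>0$, and $\Delta<0$ by Lemma 9. From $aT(p_+)+bT(p_-)=0$ and (11),

$$
\partial Q_R=\Delta-T(p_*)\Big(\frac{a^2\nu_+}v+\frac{b^2\nu_-}u\Big)<0.
$$

Every zero is therefore crossed downward. Since $Q_R\ge0$ at $P_0$, the claim follows.

*Conclusion.* By Lemma 9, $\Lambda_R'$ is strictly decreasing wherever it is nonpositive. Since $\Lambda_L'(P_0)<0$, this gives

$$
\Lambda_R'(P)\ge\Lambda_L'(P_0)>\Lambda_L'(P)\qquad(p_*<P<P_0).
$$

Hence $\Lambda_R<\Lambda_L$ on that interval. By (15), $Y_R(P)$ is a supersolution of the smooth scalar equation satisfied by $Y_L(P)$. Since $Y_R>Y_L$ near $p_*$, we get $Y_R(P_0)>Y_L(P_0)$, a contradiction. ∎

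### C.4. Proofs of Theorem 1 and Corollary 2

Appendix A excludes periodic orbits outside $N<r<\min\{r^{**},NU(1)\}$. Once the cycles are counted, all convergence statements follow from Lemma 4.

*Part (a).* The point $M_7$ repels. For $r=r^*<r_B$ this was shown in the proof of Theorem 3(b). So a cycle exists. By Lemma 7 all cycles are hyperbolic and attracting. Two adjacent nested cycles cannot both attract, so there is exactly one.

*Part (b).* If $r\ge NU(1)$ there is no cycle by Appendix A. Otherwise apply Lemma 5(2) and Lemma 7.

*Part (c).* Fix $r\in(N,r_B)$. Let $\eta\in(w_H,1)$ be the value of $p$ at the upper crossing of $x=x_H$. Let $\mathcal D(\eta,\theta)$ be the displacement of the return map, defined near each cycle. By the standard variation formula, $\mathcal D_\theta$ at a cycle is a negative multiple of

$$
\oint\exp\Big(-\int_0^tF'\,dt'\Big)\,g_\theta\,dx,\qquad g_\theta=\frac{\epsilon\rho}{(1-x)D}>0,
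$$

where $t$ denotes time from the upper crossing. We have $F'<0$ to the left of $x_H$ and $F'>0$ to the right. So at each $x$ the exponential is larger on the lower branch, where $dx>0$. Hence $\mathcal D_\theta<0$.

Each connected component of the set of cycles with $\theta>\theta_H$ is therefore a graph $\theta=\Theta(\eta)$ over an open interval. By Lemma 10, every critical point has $\Theta''=-\mathcal D_{\eta\eta}/\mathcal D_\theta<0$. So there is at most one critical point.

If $F(x_*)\ge F(1)$, then $\mu_L<0<\mu_R$ on $(w_H,F(1))$, and Lemma 7 excludes cycles. As $F(1)<1=F(x_6)$, the value $x_*$ stays bounded away from $x_6$ on each component. So Lemma 4 applies at both ends of the graph.

If $\Theta$ had a limit greater than $\theta_H$ at an end, the limiting set would meet $x=x_H\ne x_*$. It would be a periodic orbit, and the graph would extend. Thus $\Theta\to\theta_H$ at both ends. The limiting set is then either $M_7$, with $\eta=w_H$, or the unique cycle from (a), with $\eta=\eta_H$.

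Every component is consequently a graph over $(w_H,\eta_H)$. The cycle at $\theta_H$ is hyperbolic and has a unique continuation, so there is exactly one component. Let $\theta_F$ be the maximum of $\Theta$. The count follows. Since $\mathcal D_\eta$ has the sign of $\Theta'$, the inner cycle repels and the outer cycle attracts. ∎

For Corollary 2, if $\theta\le\theta_B$ then $r^*\ge r_B$, and Theorem 1(b) applies. If $\theta>\theta_B$ then $\chi(x_*)>0$, and Theorem 3(b) applies. ∎

## Appendix D. Proof of inequality (6)

We use the notation of Appendix B, with $\tau\le\tau_B$ and $\rho=1/U(\tau)$.

For $m=1$, both $f_0$ and $f_1$ are cubics with leading coefficient $-1$, and $\mathcal Tf=qf'''$. So assume $m\ge2$, and put

$$
k=m-2,\qquad \beta=\delta-\tau\in(0,1),\qquad S_k=(1+t)^k-C_k\ge0 .
$$

### D.1. Bounds on the parameters

We show that

$$
\tau\le\tau_0:=\frac2{m+5},\qquad \rho\ge\frac5{m+5}.\tag{16}
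$$

Convexity of $\operatorname{artanh}$ gives $n\operatorname{artanh}\frac2{n+4}\le2\operatorname{artanh}\frac n{n+4}$. Equivalently, $G:=\big(\frac{n+6}{n+2}\big)^n\le\frac{(n+2)^2}4$. If $\tau_0<\delta$, then at $\delta x=\tau_0$ the last two fractions in (3) add up to

$$
\frac{n^2+6n-8+2n(n+4)/(G-1)}{(n+2)(n+6)}\ge\frac n{n+2},
$$

while $x/(1-x)>2/(n+2)$. So $\chi<0$ there, and $\tau_B<\tau_0$. If $\tau_0\ge\delta$ this bound is trivial.

The same convexity gives

$$
(1-\tau_0)^{-m}\le\Big(\frac{3m+8}{m+8}\Big)^2\le\frac{2m+7}5,
$$

where the last step is $2m^3-6m^2+128\ge0$. For $m\ge3$, Bernoulli's inequality gives $(1+\tau_0)^{-m}\le3/5$. Hence $U(\tau_0)\le(m+5)/5$. For $m=2$, directly $U(2/7)<1.3$. This proves (16).

### D.2. The expressions to be bounded

For a constant $c$, differentiation gives

$$
-\frac{\mathcal T[(c-t)V]}{m(m-1)}=2\rho(C_k+cS_k)+I_0(c),
$$

$$
I_0(c)=\frac{m+5}{m-1}q^m+2tq^k\big[(c-t)(4+mq)-2tq\big].
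$$

For $c=\delta$ the total is at least $2\rho-4t^2q^{m-1}\ge\frac{10}{m+5}-\frac2m>0$. This proves (6) for $f_0$.

Since $V(\tau)=0$, we have $f_1=(\beta-t)V+\tau\beta\,V[t,\tau]$. Therefore

$$
E:=-\frac{\mathcal Tf_1}{m(m-1)}=2\rho(C_k+\beta S_k)+I_0(\beta)+\tau\beta(\rho I_1+I_2),
$$

where, with $\varphi(t)=(1-t^2)^m$,

$$
I_1=-\frac{\mathcal T(C_m[t,\tau])}{m(m-1)},\qquad I_2=\frac{\mathcal T(\varphi[t,\tau])}{m(m-1)}.
$$

It remains to show that $E>0$.

### D.3. The case $m=2$

Here $\rho=(1-\tau^2)^2/(1+\tau^2)$ and

$$
E=2\rho+7-30t^2+15t^4+\beta(12t-4t^3)+\tau\beta(5+\rho-\tau^2).
$$

We have $E'=12q(\beta-5t)$ and $E(0)>0$, so it suffices to treat $t=\delta$.

The condition $\chi(x_H)\ge0$ gives $\tau/\beta\le\frac12-\frac43\tau^2$. Since $\delta<1$, this forces $\tau<0.283$, and then $5+\rho-\tau^2>5.7$. With $q=1-\delta^2$ and $\delta\le1-q/2$,

$$
E(\delta)\ge\big[2\rho-2.3\tau-5.7\tau^2\big]+\big[11q^2-(4+2.85\tau)q\big].
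$$

If $\tau\le0.27$, the first bracket exceeds $0.56$ and the second exceeds $-0.52$.

If $0.27\le\tau<0.283$, the bound on $\tau/\beta$ gives $\delta>0.9403$, so $q<0.116$. The first bracket then exceeds $0.45$ and the second exceeds $-0.41$. In both cases $E>0$.

### D.4. The case $m\ge3$

We prove that

$$
I_0(\beta)>-\frac{10}{m+5},\qquad I_1\ge0,\qquad I_2\ge-5\big[(1+t)^k-1\big].\tag{17}
$$

By (16), $\tau\le2\rho/5$ and $10/(m+5)\le2\rho$. So (17) gives $E>2\rho(1-\beta)(C_k-1)\ge0$.

*The term $I_0$.* Use $\beta-t\ge-2/(m+5)$ and $4t\le1+4t^2$ to obtain

$$
-(m+5)I_0(\beta)\le9mt^2q^{m-1}+q^k\Big(58t^2-7-31t^4-\frac{36q^2}{m-1}\Big).
$$

The first term is at most $9(1-1/m)^{m-1}\le4$. For $m\ge4$ the second is at most $q^2(58t^2-7)_+<6$. For $m=3$ it is at most $q(38t^2-9)<6$.

*The term $I_1$.* With $\xi=\tau+\sigma(t-\tau)$, every smooth $f$ satisfies

$$
\mathcal T(f[t,\tau])=\int_0^1\sigma\big[\sigma^2qf''''(\xi)+2(m-1)\sigma tf'''(\xi)-m(m-1)f''(\xi)\big]d\sigma.\tag{18}
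$$

For $f=(1\pm t)^m$, the bracket is a positive multiple of

$$
k(k-1)q\zeta^2\pm2k(k+1)t\zeta-m(m-1),\qquad \zeta=\frac\sigma{1\pm\xi}\in\Big[0,\frac1{1\pm t}\Big].
$$

This is convex in $\zeta$. Its endpoint values are $-m(m-1)$ and $-(4k+2\pm2t)/(1\pm t)$, both negative. So $I_1\ge0$.

*The term $I_2$ for $m=3,4$.* We use $\mathcal Tt^j=j(j-1)(j-2)t^{j-3}-j(m-j+1)(m-j)t^{j-1}$. For $m=3$ we have $\tau\le1/4$, and

$$
6I_2=36-24\tau^2+6\tau^4-(36\tau-4\tau^3)t-60t^2+10t^4\ge34.5-9t-60t^2+10t^4\ge-30t.
$$

The last step follows from concavity on $[0,1]$.

For $m=4$ we have $\tau\le2/9$. With $c=6-4\tau^2+\tau^4$,

$$
\begin{aligned}
12I_2={}&48+c(6-12\tau^2)-\tau(12c+96-24\tau^2)t-(240+6c-60\tau^2)t^2\\
&+\tau(120t^3-12t^5)+210t^4-42t^6\\
\ge{}&79-38t-276t^2+168t^4\ge-120t.
\end{aligned}
$$

The last step uses $t\ge t^2$ and $79-194t^2+168t^4>0$. In both cases $I_2\ge-5kt$, which implies (17).

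*The term $I_2$ for $m\ge5$.* Now $k\ge3$. With $\omega=\xi^2$,

$$
\begin{aligned}
\varphi''(\xi)&=2m(1-\omega)^k[(2k+3)\omega-1],\\
\varphi'''(\xi)&=4m(m-1)\xi(1-\omega)^{k-1}[3-(2k+3)\omega],\\
\varphi''''(\xi)&\ge12m(m-1)(1-\omega)^{k-1}[1-(4k+1)\omega].
\end{aligned}
$$

By (16), $\tau^2<1/(4k+1)$. If $t^2\le1/(4k+1)$, all three terms in (18) are nonnegative. Otherwise $\tau\le\xi\le t$, so $q\le1-\omega$ and $\sigma t\le\xi$. We maximize each negative part over $\omega$ and integrate in $\sigma$, with the following result.

| Term of (18) | Can be negative only if | Loss in $I_2$ is at most |
|---|---|---|
| $\varphi''''$ | $t^2>\frac1{4k+1}$ | $12\big(\frac k{k+1}\big)^{k+1}\big(\frac{4k}{4k+1}\big)^k<3.5$ |
| $\varphi''$ | $t^2>\frac1{2k+3}$ | $2m\big(\frac{2k}{2k+3}\big)^k<0.6m$ |
| $\varphi'''$ | $t^2>\frac3{2k+3}$ | $8k(k+1)\max_\omega\omega^2(1-\omega)^{k-1}<8$ |

It suffices that $5\big[kt+\binom k2t^2+\binom k3t^3\big]$ exceed $3.5$, $3.5+0.6m$ and $11.5+0.6m$ at the three successive thresholds. For $k=3$ its values exceed $4.1$, $6.8$ and $14.6$, against the required $3.5$, $6.5$ and $14.5$.

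At each threshold all three summands increase with $k$. At the last two, $5\binom k2t^2$ increases by more than $1$ when $k$ increases by $1$, while the requirement increases by $0.6$. This proves (17), and hence (6). ∎
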